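# Borrowing hazards from external controls when events are recorded at visits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trial can borrow from external controls who share the hazard of the event of interest but not that of a competing event. The known efficiency gain presupposes exact event times, whereas many endpoints are ascertained at visits. We study what becomes of the gain in nonparametric Markov multi-state models with hazards bounded above and away from zero, and with noninformative visits and dropout.

For two competing events, the gain is zero under every fixed visit schedule. For any transition graph and any set of shared hazards, we derive an explicit bound under a common fixed schedule. It is the efficiency bound at a dense set of distributions and a local minimax lower bound at all of them. Exact death times recover no gain if every non-absorbing state has an unshared transition to death.

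Random visit times do recover it. With one visit placed uniformly in each of $m$ equal windows, the bound converges to the exact-time bound as $m$ grows. For two competing events with no dropout and hazards at most $0.1$ per follow-up period, a single random interim visit retains at least 97% of the exact-time gain. A cross-fitted estimator realizes these gains under a product rate condition. Finally, for two competing events with finitely many covariate values, no dropout and $s$-Hölder hazards, $0\le s\le1$, the local minimax gain switches from none to all at $n^{1/(2+2s)}$ equally spaced visits.

## 1 Introduction

External controls can sharpen a randomized controlled trial (RCT) without enlarging its control arm. Their value depends on which features of the control outcome the two populations have in common. Efficiency bounds are available for a common conditional mean or distribution (Li et al., 2023; Li and Luedtke, 2023), including right-censored survival times (Gao et al., 2024). For competing risks, Su et al. (2025) proposed sharing a single cause-specific hazard, which allows mortality to differ between populations. They derived the resulting efficiency gain for the cumulative incidence.

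That analysis takes event times as observed. Progression, seroconversion and loss of kidney function are instead detected at visits, and registry dates are often rounded. Su et al. motivate their assumption in discrete time and suggest handling ties by perturbation or by discrete-time methods. However, equal hazards in continuous time do not give equal hazards on a grid. Between two visits, the competing event removes patients at different rates in the two populations.

In this work, we ask what a shared hazard is worth when patients are seen only at visits. We allow any finite Markov multi-state model with positive bounded hazards and any set of shared transitions. Under a fixed schedule, the answer is determined by a partition of the transition graph, and in the setting of Su et al. no gain remains. If the visit times are randomized, the exact-time gain is recovered as the number of visits grows. The visit schedule therefore decides whether the transportability assumption has any first-order value.

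Visit data from one population have been studied with parametric hazards (Kalbfleisch and Lawless, 1985) and nonparametrically (Groeneboom et al., 2008; Gomon and Putter, 2024). It is classical that grouped data determine cause-specific hazards only under further assumptions (Chiang, 1968). It is also known that smooth functionals can be estimated at the parametric rate under continuously distributed inspection times (van der Laan and Robins, 1998; Geskus and Groeneboom, 1999). Our construction for random schedules builds on their ideas and on stratified quadrature (Haber, 1966). For fixed schedules, we treat hazards as controls of the forward equation, as did Johansen (1973), and use commutator and genericity arguments from control theory (Sussmann and Jurdjevic, 1972; Sontag, 1992). We are not aware of earlier efficiency bounds for sharing hazards between samples observed at visits.

## 2 Identifiability of state probabilities from visit data

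We observe $n$ independent, identically distributed subjects. Each has covariates $X$, a trial indicator $D$ and a treatment $A$, with $A=0$ when $D=0$. Write
$$\alpha=\mathrm{pr}(D=1),\qquad \pi(x)=\mathrm{pr}(D=1\mid X=x),\qquad q_d(x)=\mathrm{pr}(D=d,A=0\mid X=x).$$
A process $Z(t)$, $0\le t\le\tau$, moves on a finite state space along a set $\mathcal E$ of permitted transitions. It starts in state $0$, from which every state can be reached. We usually suppress dependence on $x$.

**Assumption 1 (Markov model).** Given $X=x$, $D=d$ and $A=0$, the process is Markov. Its hazards $\lambda_{dij}(t\mid x)$, $(i,j)\in\mathcal E$, are measurable, bounded, and bounded away from zero.

**Assumption 2 (Visits and dropout).** Each subject has a bounded number of visits $0=t_0<t_1<\dots<t_k=\tau$ and a dropout time $C$. The process, the visit times and $C$ are mutually independent given $(X,D,A)$. The functions $q_d$ and $G_d(t)=\mathrm{pr}(C\ge t\mid X,D=d,A=0)$, $t\le\tau$, are bounded away from zero.

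**Assumption 3 (Transportability).** For a known subset $\mathcal E_0\subset\mathcal E$ of *shared* transitions, $\lambda_{1ij}=\lambda_{0ij}$.

The data are $(X,D,A,C)$, the visit times, and $Z_l=Z(t_l)$ for $t_l\le C$. *Exact observation* means that $Z$ is seen throughout $[0,C\wedge\tau]$.

Let $Q_d(t)$ be the generator, $P_d(s,t)$ the transition matrix, and $p_{di}(t)=P_d(0,t)_{0i}$. For a function $f$ on the states, put $g(t)=P_1(t,\tau)f$. The target is
$$\theta=E\{g_0(0\mid X)\mid D=1\}.$$
It is identified because $\tau$ is a visit time. Under consistency and randomization, it is the mean of $f\{Z(\tau)\}$ had the whole trial population received the control treatment. Outcomes of treated subjects carry no information about $\theta$, and we ignore them.

The *competing risks model* has transitions $0\to1$ and $0\to2$, of which only the first is shared, and $f$ indicates state $1$. Then $\theta$ is the cumulative incidence studied by Su et al. (2025). In this model we write $\lambda_{dj}$ for $\lambda_{d0j}$.

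Let $P_{dl}=P_d(t_{l-1},t_l)$, $I_{dl}=I(D=d,A=0,C\ge t_l)$ and $y_{dl}(a)=q_dG_d(t_l)p_{da}(t_{l-1})$. For matrices $H_l$ depending on $X$ and the visit times, define
$$U_d(H)=\sum_l\frac{I_{dl}}{y_{dl}(Z_{l-1})}\Big\{H_l(Z_{l-1},Z_l)-\sum_bP_{dl}(Z_{l-1},b)H_l(Z_{l-1},b)\Big\}.$$
In every use below, $H_l(a,b)/y_{dl}(a)$ is bounded, with $0/0=0$.

We have two benchmarks. The usual augmented RCT-only estimator has influence function
$$\varphi_{\rm rct}=\alpha^{-1}\big[D\{g_0(0)-\theta\}+\xi\big],\qquad \xi=U_1(F),\quad F_l(a,b)=\pi p_{1a}(t_{l-1})g_b(t_l),$$
and variance $V_{\rm rct}=E\varphi_{\rm rct}^2$. If the trial has no dropout, $V_{\rm rct}$ is the RCT-only efficiency bound and does not depend on the schedule.

Next, let $r_{di}=q_dG_dp_{di}$ and $w_{ij}=\pi p_{1i}(g_j-g_i)$. Under exact observation, the efficiency bound with external controls is
$$V_{\rm exact}=\frac1{\alpha^2}E\bigg[D\{g_0(0)-\theta\}^2+\sum_{(i,j)\in\mathcal E}\int_0^\tau\frac{w_{ij}^2\lambda_{1ij}}{r_{1i}+I\{(i,j)\in\mathcal E_0\}r_{0i}}\,dt\bigg].\tag{1}$$
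This is the bound of Su et al. (2025, Lemma 1), written for a general graph. Supplementary Material §S1 verifies both benchmarks.

We also use local minimax risks. For $0\le s\le1$, let $\mathcal N_s(P,\rho)$ contain the distributions that satisfy Assumptions 1–3 and the following conditions:

- the dropout mechanism is that of $P$;
- the law of $(X,D,A)$ is within total variation $\rho$ of that under $P$;
- the hazards differ from those of $P$ by functions whose supremum norm and $s$-Hölder seminorm in $t$ are at most $\rho$, uniformly in $x$.

The case $s=0$ imposes no smoothness. Define
$$R_s^-(P)=\lim_{\rho\downarrow0}\liminf_{n\to\infty}\inf_{\hat\theta}\sup_{P'\in\mathcal N_s(P,\rho)}nE_{P'}\{\hat\theta-\theta(P')\}^2,$$
and define $R_s^+(P)$ with the limit superior instead.

## 3 Semiparametric theory for fixed schedules

A schedule is *fixed* if its visit times are the same for all subjects in the sample.

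### 3.1 Transportability of one cause-specific hazard

**Theorem 1 (No gain with competing risks).** Consider the competing risks model under Assumptions 1 and 2. Let one sample be observed on a fixed schedule with shortest gap $\delta$. The other sample may be observed exactly.

(i) For $0<\underline\lambda<\overline\lambda$, there is a constant $K=K(\underline\lambda,\overline\lambda,\tau)$ with the following property. If all hazards lie in $[\underline\lambda,\overline\lambda]$ and $\sup|\lambda_{11}-\lambda_{01}|\le\delta/K$, then some distribution satisfying Assumptions 1–3 has the same observed data law and the same $\theta$.

(ii) At every distribution satisfying Assumption 3, the efficiency bound for $\theta$ equals the bound without external controls.

Every small violation of transportability can thus be hidden by rearranging the competing events between visits. The assumption neither improves precision nor can be tested against such violations. Perturbing the recorded times afterwards cannot help, since that only randomizes the same data.

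### 3.2 Semiparametric efficiency bound in multi-state models

In larger models, part of the assumption can survive. Let $\mathcal R(a)$ be the set of states reachable from $a$, including $a$. Call a state *open* if some transition out of it is not shared. Let $\Pi_a$ be the finest partition of $\mathcal R(a)$ such that, for every open $i\in\mathcal R(a)$, the set $\mathcal R(i)$ lies within one block.

**Lemma 1 (Shared block probabilities).** Under Assumptions 1 and 3,
$$\sum_{b\in B}P_1(s,t)_{ab}=\sum_{b\in B}P_0(s,t)_{ab}$$
for all $s\le t$, all states $a$ and all $B\in\Pi_a$.

These turn out to be the only restrictions that can be exploited. Let $\bar g_l(a,b)$ be the mean of $g_{Z_l}(t_l)$ among trial controls, given $X$, given $Z_{l-1}=a$, and given that $Z_l$ lies in the block of $\Pi_a$ containing $b$. Put
$$H_l(a,b)=\frac{y_{0l}(a)}{y_{0l}(a)+y_{1l}(a)}\,\pi p_{1a}(t_{l-1})\bar g_l(a,b),\qquad \varphi_{\rm fix}=\varphi_{\rm rct}-\frac{U_1(H)-U_0(H)}{\alpha},$$
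and $V_{\rm fix}=E\varphi_{\rm fix}^2$. We call a set of distributions *dense* if every distribution in the model can be moved into it by a change of hazards that is arbitrarily small in supremum norm.

**Theorem 2 (Efficiency bound).** Suppose Assumptions 1–3 hold and both samples follow the same fixed schedule. Then $\varphi_{\rm fix}$ is an influence function of $\theta$ at every distribution, and it is the efficient one at a dense set of distributions. At every $P$, we have $R_0^-(P)\ge V_{\rm fix}$ and
$$V_{\rm rct}-V_{\rm fix}=E\bigg[\frac{\pi^2}{\alpha^2}\sum_{l}\sum_a\frac{p_{1a}^2(t_{l-1})\,y_{0l}(a)}{y_{1l}(a)\{y_{0l}(a)+y_{1l}(a)\}}\,\sigma_l^2(a)\bigg],\tag{2}$$
where $\sigma_l^2(a)$ is the variance of $\bar g_l(a,\cdot)$ under $P_{1l}(a,\cdot)$.

External controls therefore help to estimate which block a patient moves to, and nothing finer. When $X$ has finite support, one can estimate block probabilities by pooled frequencies and probabilities within blocks by trial frequencies. By the delta method, the resulting plug-in estimator has influence function $\varphi_{\rm fix}$.

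Consider the illness–death model with states $0$ (healthy), $1$ (ill) and $2$ (dead).

- If only $1\to2$ is unshared, then $\Pi_0=\{\{0\},\{1,2\}\}$, so illness-free survival can be borrowed.
- If $0\to2$ is unshared, then $\Pi_0$ has one block, and sharing the illness hazard contributes nothing.

In a model where all states communicate, a single unshared transition removes the entire gain.

The restriction to a dense set cannot be dropped. Take three competing causes, two of them shared, with all hazards equal to one constant. The ratio of the two shared incidences then has the same derivative in both populations along every submodel, which is an additional first-order restriction. The minimax statement shows that such coincidences cannot be exploited uniformly over any neighbourhood.

### 3.3 Exactly observed deaths

Dates of death are usually known even when other events are found at visits.

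**Theorem 3 (No gain from exact death times).** In the setting of Theorem 2, let $\dagger$ be an absorbing state to which every non-absorbing state has an unshared transition. Suppose that, whenever $C\ge t_l$, the time of any entry into $\dagger$ during $(t_{l-1},t_l]$ is also observed. Then $\varphi_{\rm rct}$ is the efficient influence function at a dense set of distributions, and $R_0^-(P)\ge V_{\rm rct}$ at every $P$.

This holds even if all transitions other than death are shared.

### 3.4 Frequent visits

The preceding results keep the schedule fixed as $n$ grows. The next one shows how fine a schedule must be to act like exact observation.

**Theorem 4 (Critical number of visits).** Consider the competing risks model under Assumptions 1–3 with no dropout. Let $X$ take finitely many values, each with positive probability, and let the hazards of $P$ be $s$-Hölder in $t$, where $0\le s\le1$. Both samples are seen at $t_l=l\tau/m$, with $m=m_n$.

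(i) If $m/n^{1/(2+2s)}\to0$, then $R_s^-(P)=R_s^+(P)=V_{\rm rct}$.

(ii) If $m/n^{1/(2+2s)}\to\infty$, then $R_s^-(P)=R_s^+(P)=V_{\rm exact}$.

Without smoothness, the threshold is $n^{1/2}$ visits per patient. This suggests that recording in days, as in the application of Su et al. (2025), is harmless. It gives no such assurance for a handful of scans.

## 4 Semiparametric theory for random schedules

### 4.1 Semiparametric efficiency bound

**Assumption 4 (Random visits).** For controls in population $d$, the expected number of visits in a Borel set $B\subset(0,\tau)$, given $X$, is $\int_B\nu_d(t)\,dt$. The intensity $\nu_d$ is bounded away from zero.

In the *stratified design*, $t_1,\dots,t_m$ are independent, $t_l$ is uniform on $((l-1)\tau/m,l\tau/m)$, and $t_{m+1}=\tau$. Then $\nu_d=m/\tau$. A sample observed exactly can be reduced to this design by simulating visits.

A *weight* is a matrix function $c(t\mid x)$ that vanishes outside the entries in $\mathcal E_0$, is Lipschitz in $t$ uniformly in $x$, and is zero for $t\le t_*$, for some $t_*>0$. Given a weight, define
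$$\Gamma_d(t)=P_d(0,t)\,c(t)^{\mathsf T}P_d(0,t)^{-1},\qquad H_{dl}^{\mathsf T}=P_d(0,t_l)^{-1}\bigg\{\sum_{0<k<l}\frac{\Gamma_d'(t_k)}{\nu_d(t_k)}\bigg\}P_d(0,t_{l-1}),$$
$$\zeta_c=U_1(H_1)-U_0(H_0).\tag{3}$$
The sum in braces defines a step function that changes only at visits and is unbiased for $\Gamma_d(t)$. It allows (3) to compare the weighted hazards of the two populations without first-order bias.

The competing risks model without dropout admits a simpler construction. Write $\lambda$ for the shared hazard, and let
$$c^*=\frac{w_{01}r_{00}}{r_{00}+r_{10}},\qquad u_d=\frac{c^*}{r_{d0}},\qquad N_{dj}(t)=I\{Z(t)=j\}-p_{dj}(t).$$
Under the stratified design, set $J_d=(u_d\lambda-u_d')N_{d1}+u_d\lambda N_{d2}$ and
$$\zeta_*=\sum_{d=0}^1(2d-1)I(D=d,A=0)\Big\{u_d(\tau)N_{d1}(\tau)+\frac\tau m\sum_{l=1}^mJ_d(t_l)\Big\}.\tag{4}$$
For either construction, let
$$V(\zeta)=\min_\beta E(\varphi_{\rm rct}-\beta\zeta/\alpha)^2=V_{\rm rct}-\frac{(E\xi\zeta)^2}{\alpha^2E\zeta^2}.$$

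**Theorem 5 (Recovery of the gain).** Under Assumptions 1–4, the efficiency bound $V_{\rm ran}$ satisfies $V_{\rm exact}\le V_{\rm ran}\le\inf_cV(\zeta_c)$. Moreover:

(i) If the trial has no dropout and $V_{\rm exact}<V_{\rm rct}$, then $V(\zeta_c)<V_{\rm rct}$ for some weight $c$.

(ii) Under the stratified design, $\inf_cV(\zeta_c)\to V_{\rm exact}$ as $m\to\infty$.

(iii) Consider the competing risks model under the stratified design, with no dropout and all hazards at most $L/\tau$. For every $m\ge1$, we have $V_{\rm ran}\le V(\zeta_*)$ and
$$V_{\rm rct}-V(\zeta_*)\ge\frac{V_{\rm rct}-V_{\rm exact}}{1+2L^2e^{4L}/m}.$$

No smoothness of the hazards is required. With $L=0.1$ and $m=1$, the denominator in (iii) is below $1.03$. One random interim visit then retains at least 97% of a gain that, by Theorem 1, no fixed schedule retains at all.

### 4.2 Estimation

Fix the visit design, and let $\zeta$ be given by (3), or by (4) in the setting of Theorem 5(iii). We use cross-fitting (Chernozhukov et al., 2018). Split the sample in halves, fit the hazards and $(\pi,q_d,G_d,\nu_d)$ on each half, and evaluate the plug-in functions on the other. Known quantities are set to their true values. The estimator is
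$$\hat\theta=\frac{\sum_i\{D_i\hat g_0(0\mid X_i)+\hat\xi_i-\hat\beta\hat\zeta_i\}}{\sum_iD_i},\qquad \hat\beta=\frac{\sum_i\hat\xi_i\hat\zeta_i}{\sum_i\hat\zeta_i^2}.$$
Measure the errors of a fit by
$$\epsilon_1(x)=\sum_{d,i,j}\int_0^\tau|\hat\lambda_{dij}-\lambda_{dij}|\,dt,$$
$$\epsilon_2(x)=\sum_{d,i,j}\sup_t\Big|\int_0^t(\hat\lambda_{dij}-\lambda_{dij})\Big|+|\hat\pi-\pi|+\sum_d\Big(|\hat q_d-q_d|+\sup_t|\hat G_d-G_d|+\int_0^\tau|\hat\nu_d-\nu_d|\Big).$$

**Theorem 6 (Asymptotic behaviour).** Suppose Assumptions 1–4 hold and $E\zeta^2>0$. Let the fitted hazards satisfy Assumption 3. With probability tending to one, let all fitted quantities obey the bounds in Assumptions 1, 2 and 4 with nonrandom constants. If, for both fits,
$$E_X(\epsilon_1+\epsilon_2)=o_P(1),\qquad E_X(\epsilon_1\epsilon_2)=o_P(n^{-1/2}),$$
then $\hat\theta$ is regular and asymptotically linear, with asymptotic variance $V(\zeta)$.

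**Remark 1.** In the setting of Theorem 5(iii), these conditions can be met when $X$ has finite support and the hazards are $s$-Hölder in $t$ with $1/2<s\le1$. Suitable fits are constructed in §S2.6.

## 5 Discussion

The value of a shared hazard depends on how time is recorded. For hybrid trials with visit-based endpoints, our results favour drawing the assessment times at random, provided the external times are also exact or random. Under a fixed schedule, any uniform gain beyond (2) must come from an additional assumption on the hazards between visits. Such an assumption may be a good approximation, and Theorem 4 quantifies one case in which it is.

Several questions remain. For a given number of random visits, we bound $V_{\rm ran}$ from both sides but do not claim that our estimator attains it. Theorem 3 does not cover exact death times when some mortality hazards are shared. We have not studied finite-sample performance or visits prompted by symptoms.

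---

# Supplementary material

## S1 Scores of the observed data distribution

Submodels perturb the laws of $(X,D,A)$ and $C$, and move the hazards along $\lambda+\varepsilon\dot\lambda$. The direction $\dot\lambda$ is bounded and, unless stated otherwise, respects Assumption 3. A dot denotes the derivative at $\varepsilon=0$. The tangent space is the closed span of the scores. We write $\langle H,M\rangle=\operatorname{tr}(H^{\mathsf T}M)$.

Transition matrices have bounded inverses because the hazards are bounded. The Duhamel equation gives
$$(P-\tilde P)(s,t)=\int_s^tP(s,u)(Q-\tilde Q)(u)\tilde P(u,t)\,du,\qquad \dot P(s,t)=\int_s^tP(s,u)\dot Q(u)P(u,t)\,du.\tag{S1}$$

For visit data, the hazard score is
$$\mathsf S=\sum_{d,l}I_{dl}\,\frac{\dot P_{dl}(Z_{l-1},Z_l)}{P_{dl}(Z_{l-1},Z_l)}.$$
Given $(X,D,A,C)$ and the visit times, the summands of $\mathsf S$ and of $U_d(H)$ are martingale differences. Hence $U_d(H)$ is orthogonal to the scores of all components other than the hazards. For any bounded direction,
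$$E\{U_d(H)\mathsf S\mid X\}=E_d\sum_l\langle H_l,\dot P_{dl}\rangle,\tag{S2}$$
where $E_d$ averages over the visit times of controls in population $d$, given $X$. For $d=1$ and $H=F$, the right side is $\pi\dot g_0(0)$ by the product rule. Thus $\varphi_{\rm rct}$ is an influence function. It remains one after subtracting any mean-zero function orthogonal to all scores.

Under exact observation, let $M_{dij}$ be the counting process martingale for observed $i\to j$ transitions of controls in population $d$. The hazard score is $\sum\int(\dot\lambda_{dij}/\lambda_{dij})\,dM_{dij}$, with variance $E\sum\int\dot\lambda_{dij}^2r_{di}/\lambda_{dij}$. By (S1),
$$\dot\theta=\alpha^{-1}E\sum_{(i,j)\in\mathcal E}\int w_{ij}\dot\lambda_{1ij}.$$
This derivative is represented by the score of the bounded direction
$$\dot\lambda_{1ij}=\frac{\lambda_{1ij}w_{ij}}{\alpha[r_{1i}+I\{(i,j)\in\mathcal E_0\}r_{0i}]},\qquad \dot\lambda_{0ij}=I\{(i,j)\in\mathcal E_0\}\dot\lambda_{1ij},$$
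which proves (1).

If $\mathcal E_0$ is empty and $G_1=1$, that score equals
$$\frac{\pi I(D=1,A=0)\,[f\{Z(\tau)\}-g_0(0)]}{\alpha q_1}=\frac\xi\alpha.$$
It is observed under every schedule, so it is also the score of the visit data. Hence $V_{\rm rct}$ is then the RCT-only bound.

We use the local asymptotic minimax theorem in the following form (van der Vaart, 1998, Theorem 25.21). Suppose the scores of a family of submodels form a linear space, with efficient influence function $\varphi$. For any estimator sequence, take the maximum of $nE(\hat\theta-\theta)^2$ over finitely many submodels at $\varepsilon=n^{-1/2}$, then the limit inferior in $n$, then the supremum over finite sets. The result is at least $E\varphi^2$.

## S2 Proofs

### S2.1 Proof of Theorem 1

Let sample $d$ follow the fixed schedule. Put $S=p_{d0}$, $\tilde\lambda=\lambda_{1-d,1}$ and $\epsilon=\sup|\tilde\lambda-\lambda_{d1}|$. On the $l$th interval, of length $\delta_l$, let $\chi(t)=v^2(1-v)^2$ with $v=(t-t_{l-1})/\delta_l$. Replace the two hazards of population $d$ there by
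$$\tilde\lambda\qquad\text{and}\qquad\lambda_{d2}+\lambda_{d1}-\tilde\lambda+\beta_l\chi'.\tag{S3}$$
The survival function becomes $Se^{-\beta_l\chi}$, which agrees with $S$ at the visits. The law of the visit data is therefore unchanged if
$$\int_{t_{l-1}}^{t_l}S\tilde\lambda e^{-\beta_l\chi}\,dt=\int_{t_{l-1}}^{t_l}S\lambda_{d1}\,dt.$$

At $\beta_l=0$, the two sides differ by at most $\epsilon\delta_l$. For $|\beta_l|\le1$, the derivative of the left side is at most $-\delta_l/K_0$, where $K_0=30e^{2\overline\lambda\tau+1}/\underline\lambda$. If $K_0\epsilon\le1$, there is thus a unique solution. It is measurable in $x$ and satisfies $|\beta_l|\le K_0\epsilon$.

Since $|\chi'|\le1/\delta$, the hazards (S3) are at least $\underline\lambda/2$ when $\epsilon\le\delta/K$ for a suitable $K$. They satisfy Assumption 3. The value of $\theta$ is unchanged because it is identified. This proves (i).

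For (ii), take any bounded direction $h$, not necessarily transportable. Replace its components in population $d$ by
$$\tilde h_{d1}=h_{1-d,1},\qquad \tilde h_{d2}=h_{d2}+h_{d1}-\tilde h_{d1}+\beta_l\chi',\qquad \beta_l=\frac{\int S(\tilde h_{d1}-h_{d1})}{\int S\lambda_{d1}\chi},$$
with integrals over the $l$th interval. The new direction is bounded and transportable. It gives the same derivatives of $S(t_l)$ and $p_{d1}(t_l)$, hence the same score and the same $\dot\theta$. So Assumption 3 does not change the bound. Without that assumption, the external sample is uninformative about $\theta$. ∎

### S2.2 Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* Apply (S1) to $(P_1-P_0)(s,t)1_B$ in row $a$. Only rows of $Q_1-Q_0$ belonging to open states $i\in\mathcal R(a)$ contribute. Such a row sums to zero and is supported on $\mathcal R(i)$. The vector $1_B$ is constant on $\mathcal R(i)$, which the process cannot leave. Hence $P_0(u,t)1_B$ is constant there too, and the integrand vanishes. ∎

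We need two more lemmas. Let $e_a$ be the coordinate vectors and $L_{ab}=e_a(e_b-e_a)^{\mathsf T}$. Define
$$\mathcal G=\operatorname{span}\{L_{ab}:b\in\mathcal R(a)\},\qquad \mathcal I=\operatorname{span}\{e_a(e_b-e_i)^{\mathsf T}:i\in\mathcal R(a)\text{ open},\ b\in\mathcal R(i)\}.$$
The space $\mathcal G$ consists of the matrices whose row $a$ sums to zero and is supported on $\mathcal R(a)$. It is closed under multiplication.

The space $\mathcal I$ consists of those members of $\mathcal G$ whose row $a$ sums to zero over each block of $\Pi_a$. Multiplying its spanning matrices on either side shows that $\mathcal G\mathcal I\subset\mathcal I$ and $\mathcal I\mathcal G\subset\mathcal I$.

The *generators* are the pairs $(L_{ij},L_{ij})$ for shared transitions, and $(L_{ij},0)$ and $(0,L_{ij})$ for unshared ones. The pair $(Q_1,Q_0)$ is a linear combination of the generators, whose coefficients we call the free hazards. Commutators $[M,N]=MN-NM$ of pairs are taken componentwise.

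**Lemma S1.** The span $\mathcal H$ of the generators and their iterated commutators contains every $(M_1,M_0)\in\mathcal G^2$ with $M_1-M_0\in\mathcal I$.

*Proof.* By the Jacobi identity, $\mathcal H$ is closed under commutators. It contains $(L_{ij},L_{ij})$ for every $(i,j)\in\mathcal E$. For distinct $a,i,b$,
$$[L_{ai},L_{ib}]=e_a(e_b-e_i)^{\mathsf T}=L_{ab}-L_{ai}.\tag{S4}$$
Induction along shortest paths gives $(M,M)\in\mathcal H$ for all $M\in\mathcal G$. Therefore $\mathcal J=\{M:(M,0)\in\mathcal H\}$ is closed under commutators with $\mathcal G$. It suffices to show that $\mathcal I\subset\mathcal J$.

Let $(i,j)$ be unshared, so that $L_{ij}\in\mathcal J$. For $b\in\mathcal R(i)\setminus\{i\}$, the identity $[L_{ij},L_{ib}]=L_{ij}-L_{ib}$ gives $L_{ib}\in\mathcal J$.

Now let $i\in\mathcal R(a)$ with $a\ne i$. If $b\neq a$, then (S4) gives $e_a(e_b-e_i)^{\mathsf T}\in\mathcal J$. If $b=a$, the same follows from $[L_{ai},L_{ia}]=e_a(e_a-e_i)^{\mathsf T}+L_{ia}$. ∎

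Let $B_1,\dots,B_r$ be linear maps on a finite-dimensional space. Given a subspace $W_0$, let $W_\infty$ be the smallest subspace that contains $W_0$ and is invariant under all $B_k$. For bounded measurable $\lambda:[s,s']\to\mathbb R^r$, let $\Phi_\lambda$ solve
$$\Phi'=\Phi\sum_k\lambda_kB_k,\qquad \Phi(s)=\mathrm{Id}.$$
Call $\lambda$ *nonsingular* if the spaces $\Phi_\lambda(t)W_0$, $t\in[s,s']$, span $W_\infty$.

**Lemma S2.** There is a bounded $\lambda^*$ such that, for every $\lambda$, the function $(1-\eta)\lambda+\eta\lambda^*$ is nonsingular for all but finitely many $\eta\in[0,1]$.

*Proof.* Consider the group generated by the maps $\exp(uB_k)$, $u\in\mathbb R$. The span of the images of $W_0$ under this group is invariant under each $\exp(uB_k)$, hence under $B_k$. It therefore equals $W_\infty$. Choose group elements $\gamma_j$ and vectors $v_j\in W_0$ such that the $\gamma_jv_j$ form a basis of $W_\infty$.

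With $\gamma_0=\mathrm{Id}$, each $\gamma_{j-1}^{-1}\gamma_j$ is a finite product of exponentials. So some step function $\lambda^*$, possibly with negative values, has $\Phi_{\lambda^*}(s_j)=\gamma_j$ at chosen times $s<s_1<s_2<\cdots\le s'$.

The determinant in $W_\infty$ of the vectors $\Phi_{(1-\eta)\lambda+\eta\lambda^*}(s_j)v_j$ is an entire function of $\eta$, by the Peano series. It is nonzero at $\eta=1$, so it has finitely many zeros in $[0,1]$. ∎

Apply this lemma to the free hazards on each visit interval, for each $x$. For small $\eta$, the modified hazards satisfy Assumptions 1 and 3. By Fubini's theorem, almost every $\eta$ makes them nonsingular on all intervals for almost every $x$. Distributions with this property are therefore dense.

*Proof of Theorem 2.* Row $a$ of $H_l$ is constant on the blocks of $\Pi_a$. Lemma 1 holds along every submodel, so $\langle H_l,\dot P_{1l}-\dot P_{0l}\rangle=0$. By (S2), $\varphi_{\rm fix}$ is an influence function.

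Apart from the covariate term, $\alpha\varphi_{\rm fix}$ equals $\sum_{d,l}I_{dl}T_{dl}(Z_{l-1},Z_l)$, where
$$T_{dl}(a,b)=\pi p_{1a}(t_{l-1})\bigg\{\frac{\bar g_l(a,b)-g_a(t_{l-1})}{y_{0l}(a)+y_{1l}(a)}+d\,\frac{g_b(t_l)-\bar g_l(a,b)}{y_{1l}(a)}\bigg\}.\tag{S5}$$
The two terms in braces are conditionally uncorrelated. Splitting the variance of $\xi$ into the same parts, between and within blocks, gives (2).

In Lemma S2, let the $B_k$ be commutation with the generators on $\mathcal G^2$, and let $W_0$ be the span of the generators. Then $W_\infty=\mathcal H$, and on the $l$th interval
$$\Phi(t)(M_1,M_0)=\big(P_d(t_{l-1},t)M_dP_d(t_{l-1},t)^{-1}\big)_{d=1,0}.$$
Take a distribution in the dense set just constructed. Let $\phi$ be square integrable and orthogonal to all scores. We show that $E(\phi\varphi_{\rm fix})=0$, which places $\varphi_{\rm fix}$ in the tangent space. The covariate term is a score, so it suffices to treat one interval.

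Define
$$\psi_d(a,b)=y_{dl}(a)E(\phi\mid X,I_{dl}=1,Z_{l-1}=a,Z_l=b),$$
with value zero for impossible pairs, and put $\Psi(M_1,M_0)=\sum_d\langle\psi_d,M_dP_{dl}\rangle$. By (S1), a direction supported on this interval has
$$E(\phi\mathsf S\mid X)=\sum_d\langle\psi_d,\dot P_{dl}\rangle=\int_{t_{l-1}}^{t_l}\Psi\{\Phi(t)(\dot Q_1,\dot Q_0)\}\,dt.$$
The free hazards can be perturbed by arbitrary bounded functions of $(t,x)$. Hence, for almost every $x$, $\Psi$ vanishes on $\Phi(t)W_0$ for almost every $t$, and by continuity for every $t$. Nonsingularity gives $\Psi=0$ on $\mathcal H$.

Let $N_d(a,b)=P_{dl}(a,b)T_{dl}(a,b)$. By (S5) and Lemma 1, $N_d\in\mathcal G$ and $N_1-N_0\in\mathcal I$. Also $P_{0l}-P_{1l}\in\mathcal I$. The inverse $P_{dl}^{-1}$ is a polynomial in $P_{dl}$ with unit row sums, so $P_{dl}^{-1}-\mathrm{Id}\in\mathcal G$. Consequently,
$$N_1P_{1l}^{-1}-N_0P_{0l}^{-1}=(N_1-N_0)P_{1l}^{-1}+N_0P_{1l}^{-1}(P_{0l}-P_{1l})P_{0l}^{-1}\in\mathcal I.$$
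Lemma S1 now yields
$$E\Big\{\phi\sum_dI_{dl}T_{dl}(Z_{l-1},Z_l)\Bigm|X\Big\}=\Psi(N_1P_{1l}^{-1},N_0P_{0l}^{-1})=0.$$
Thus $\varphi_{\rm fix}$ is efficient on the dense set.

Finally, let $P$ be arbitrary. Each $\mathcal N_0(P,\rho)$ contains members of the dense set converging to $P$, together with their submodels for small $\varepsilon$. Apply the minimax theorem at these distributions. Their bounds converge to $V_{\rm fix}(P)$ by dominated convergence, so $R_0^-(P)\ge V_{\rm fix}(P)$. ∎

### S2.3 Proof of Theorem 3

The function $\varphi_{\rm rct}$ remains an influence function when more is observed. Let $\phi$ be orthogonal to all scores, and fix an interval $l$. Define $\psi_d(a,b)$ as above for $b\ne\dagger$. Define $\psi_{da}^\dagger(t)$ in the same way, conditioning instead on death at time $t$.

In this proof, vectors and matrices are indexed by the states other than $\dagger$, and $\mathcal G$ refers to the graph on those states. Let $Q_d^\circ$ be the generator of transitions among them, and let $\mu_d$ be the vector of death hazards. Write $P_d(t)$ for the corresponding block of $P_d(t_{l-1},t)$, so that $P_d'=P_d(Q_d^\circ-\operatorname{diag}\mu_d)$. Let the vector $v_{da}(t)$ solve the backward equation
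$$v_{da}'=-(Q_d^\circ-\operatorname{diag}\mu_d)v_{da}-\mu_d\psi_{da}^\dagger,\qquad v_{da}(t_l)=\psi_d(a,\cdot).\tag{S6}$$

By the Duhamel equation, perturbing $\lambda_{dij}$ by $h$ gives
$$E(\phi\mathsf S\mid X)=\int h(t)\sum_aP_d(t)_{ai}\{v_{da}(t)_j-v_{da}(t)_i\}\,dt,$$
where $v_{da}(t)_\dagger$ means $\psi^\dagger_{da}(t)$. The death hazards are free in each population. Therefore, for every non-absorbing $i$ and almost every $(t,x)$,
$$\sum_aP_d(t)_{ai}\{\psi_{da}^\dagger(t)-v_{da}(t)_i\}=0.\tag{S7}$$

For $M\in\mathcal G$, put $\Psi_{dt}(M)=\sum_ae_a^{\mathsf T}P_d(t)Mv_{da}(t)$. Differentiating gives
$$\frac{d}{dt}\Psi_{dt}(L_{ij})=\Psi_{dt}([Q_d^\circ,L_{ij}])+(\mu_{dj}-\mu_{di})\sum_aP_d(t)_{ai}\{v_{da}(t)_j-\psi_{da}^\dagger(t)\}.$$
By (S7), the last sum is $\Psi_{dt}(L_{ij})$.

Hence $\Psi_t(M_1,M_0)=\sum_d\Psi_{dt}(M_d)$ satisfies $\Psi_t=\Psi_{t_{l-1}}\Phi(t)$ for a system of the form in Lemma S2. In this system, free hazards other than death act by commutation with their generators. The hazard $\mu_{dk}$ acts on component $d$ by
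$$L_{ij}\mapsto\{I(j=k)-I(i=k)\}L_{ij},$$
and sends the other component to zero.

Let $W_0$ be spanned by the generators of the transitions other than death. It contains $(L_{ij},L_{ij})$ for each such transition. Applying the maps attached to $\mu_{1i}$ and $\mu_{0i}$ puts $(L_{ij},0)$ and $(0,L_{ij})$ in $W_\infty$. By (S4), $W_\infty=\mathcal G^2$. Orthogonality to the remaining scores makes $\Psi_t$ vanish on $W_0$ for all $t$. On the dense set given by Lemma S2, it follows that $\Psi_{dt}=0$ on $\mathcal G$ for both $d$ and all $t$.

Evaluate $\Psi_{dt}$ at $P_d(t)^{-1}L_{ab}\in\mathcal G$. This gives $v_{da}(t)_b=v_{da}(t)_a$ for all $b\in\mathcal R(a)\setminus\{\dagger\}$. The block of $P_d(t)$ on the non-absorbing states is invertible, so (S7) now gives $\psi_{da}^\dagger(t)=v_{da}(t)_a$ for non-absorbing $a$. By (S6), this common value is constant in $t$.

Given $X$, $I_{dl}=1$ and $Z_{l-1}$, the conditional mean of $\phi$ thus does not depend on the outcome of the interval. So $\phi$ is orthogonal to each summand of $\xi$, and $\varphi_{\rm rct}$ lies in the tangent space. The minimax statement follows as in Theorem 2. ∎

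### S2.4 Proof of Theorem 4

Let $\hat\theta_{\rm rct}$ be the proportion of trial controls in state $1$ at $\tau$, standardized over $X$ to the trial sample. For small $\rho$, all cell probabilities are bounded away from zero on $\mathcal N_s(P,\rho)$. The estimator is then asymptotically linear in mean square, uniformly over that set, with influence function $\varphi_{\rm rct}$. Hence $R_s^+\le V_{\rm rct}$.

Directions that are Lipschitz in $t$ generate the whole tangent space under exact observation. The minimax theorem therefore gives $R_s^-\ge V_{\rm exact}$.

*Part (i).* Take finitely many submodels that perturb the law of $(X,D,A)$ and, in Lipschitz directions, the trial hazards alone. At $\varepsilon=n^{-1/2}$, they violate transportability by $O(n^{-1/2})$. Apply (S3) to the external population.

The added function $\beta_l\chi'$ vanishes at the visits. It has supremum $O(mn^{-1/2})$ and Lipschitz constant $O(m^2n^{-1/2})$, so its $s$-Hölder seminorm is $O(m^{1+s}n^{-1/2})=o(1)$. For large $n$, each of these distributions thus has the same observed law and target as a member of $\mathcal N_s(P,\rho)$. The minimax theorem for the original submodels, even under exact observation, gives $R_s^-\ge V_{\rm rct}$.

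*Part (ii).* Put $\delta=\tau/m$. For given $(x,d,l)$, let $Y$ count the controls in state $0$ at $t_{l-1}$. Of these, let $N$ be in state $1$ at $t_l$, and let $N^+$ be in state $1$ or $2$. Define
$$\hat\Lambda_{dl}(x)=\frac NY+\frac{N(N^+-1)}{2Y(Y-1)},$$
with value zero if $Y<2$. With $\mathrm{pr}(X=x)$, $\alpha$ and $c^*$ evaluated at the centre $P$, let
$$\hat\theta=\hat\theta_{\rm rct}-\sum_x\frac{\mathrm{pr}(X=x)}{\alpha}\sum_lc^*(t_{l-1}\mid x)\{\hat\Lambda_{1l}(x)-\hat\Lambda_{0l}(x)\}.$$

The following bounds are uniform over $P'\in\mathcal N_s(P,\rho)$. Each $Y$ is at least the corresponding count at $\tau$. So all counts exceed a constant multiple of $n$ outside an event of exponentially small probability. That event is negligible because $|\hat\theta|=O(n)$.

Let $a_1$ and $a_+$ be the conditional probabilities of the transitions counted by $N$ and $N^+$. Let $\Lambda_1$ and $\Lambda_+$ be the shared and all-cause hazards integrated over the interval. Each hazard is within $O(\delta^s)$ of a constant there, so
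$$a_1=\Lambda_1-\tfrac12\Lambda_1\Lambda_++O(\delta^{2+s}),\qquad a_+=\Lambda_++O(\delta^2).$$
Given the past, $\hat\Lambda_{dl}$ has mean $a_1(1+a_+/2)=\Lambda_1+O(\delta^{2+s})$. The terms $\Lambda_1$ cancel between populations. The remaining conditional means sum to $O(\delta^{1+s})=o(n^{-1/2})$.

The centred quadratic terms of $\hat\Lambda_{dl}$ are martingale differences in $l$. By the variance formula for $U$-statistics, each has variance $O(\delta^3/n+\delta^2/n^2)$. In the centred linear terms $(N-Ya_1)/Y$, replacing the denominator by $EY$ produces martingale differences of variance $O(\delta/n^2)$. Both sums are $o(n^{-1/2})$ in $L_2$.

Up to this error, $\hat\theta-\theta(P')$ is an average of independent mean-zero terms. As $m\to\infty$ and then $\rho\to0$, their variance tends to that of
$$\varphi_{\rm rct}-\zeta_\infty/\alpha,\qquad \zeta_\infty=\int u_1\,dM_{101}-\int u_0\,dM_{001}.$$
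Computing predictable covariations gives
$$E\zeta_\infty^2=E(\xi\zeta_\infty)=E\int\frac{w_{01}^2\lambda\,r_{00}}{r_{10}(r_{00}+r_{10})}\,dt=\alpha^2(V_{\rm rct}-V_{\rm exact}).\tag{S8}$$
The limiting variance is therefore $V_{\rm exact}$, and $R_s^+\le V_{\rm exact}$. ∎

### S2.5 Proof of Theorem 5

Visit data are a coarsening of the exact data together with independent visit times. Hence $V_{\rm exact}\le V_{\rm ran}$.

For a weight $c$, the function $\Gamma_d$ is Lipschitz and vanishes on $[0,t_*]$. All $p_{da}$ are bounded away from zero on $[t_*,\tau]$, so $H_{dl}(a,b)/y_{dl}(a)$ is bounded. Let
$$\tilde\Gamma_d(t)=\sum_{0<t_k<t}\Gamma_d'(t_k)/\nu_d(t_k).$$
By Assumption 4, $E_d\tilde\Gamma_d(t)=\Gamma_d(t)$. By (S1),
$$P_d(0,t_{l-1})\dot P_{dl}P_d(0,t_l)^{-1}=\int_{t_{l-1}}^{t_l}P_d(0,t)\dot Q_d(t)P_d(0,t)^{-1}dt.$$
Therefore (S2) gives, for any bounded direction,
$$E\{U_d(H_d)\mathsf S\mid X\}=E_d\int_0^\tau\operatorname{tr}\{\tilde\Gamma_d(t)P_d(0,t)\dot Q_d(t)P_d(0,t)^{-1}\}\,dt=\sum_{(i,j)\in\mathcal E_0}\int_0^\tau c_{ij}\dot\lambda_{dij}\,dt.\tag{S9}$$
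Under Assumption 3, this does not depend on $d$. So $\zeta_c$ is orthogonal to all scores, and $V_{\rm ran}\le V(\zeta_c)$.

On shared transitions, let $c^*_{ij}=w_{ij}r_{0i}/(r_{0i}+r_{1i})$. Backward moving averages in $t$ of $c^*I(t>t_*)$ are weights. As the window shrinks, they converge to $c^*I(t>t_*)$ boundedly and almost everywhere.

*Part (i).* By §S1, $\xi$ is the score of the direction $\dot\lambda_{1ij}=\lambda_{1ij}w_{ij}/r_{1i}$, $\dot\lambda_{0ij}=0$. Thus (S9) gives
$$E(\xi\zeta_c)=E\sum_{(i,j)\in\mathcal E_0}\int c_{ij}\lambda_{1ij}w_{ij}/r_{1i}\,dt.$$
At $c=c^*$, the right side is $\alpha^2(V_{\rm rct}-V_{\rm exact})>0$. It is therefore positive for some weight.

*Part (ii).* On an interval of length $\Delta$, we have $P_{dl}(a,b)=\int\lambda_{dab}+O(\Delta^2)$ for $b\ne a$, with $\lambda_{dab}=0$ outside $\mathcal E$. All gaps are at most $2\tau/m$. If $H_l(a,b)/y_{dl}(a)$ is bounded uniformly in $m$, summing conditional variances gives
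$$EU_d^2(H)=E\sum_l\sum_{(i,j)\in\mathcal E}\int_{t_{l-1}}^{t_l}\frac{\{H_l(i,j)-H_l(i,i)\}^2}{y_{dl}(i)}\lambda_{dij}\,dt+O(1/m).$$

For fixed $t$, $\tilde\Gamma_d(t)$ is bounded uniformly in $m$. It is a sum of $m$ independent terms of size $O(1/m)$, so it converges to $\Gamma_d(t)$ in probability. On the interval containing $t$, therefore, $H_{dl}\to c(t)$ in probability. Also $y_{dl}(i)\to r_{di}(t)$ at continuity points of $G_d$. Bounded convergence yields
$$E(\xi-\zeta_c)^2\to E\sum_{(i,j)\in\mathcal E}\int_0^\tau\bigg\{\frac{(w_{ij}-c_{ij})^2\lambda_{1ij}}{r_{1i}}+\frac{c_{ij}^2\lambda_{0ij}}{r_{0i}}\bigg\}dt.$$
Let $c$ tend to $c^*I(t>t_*)$, and then let $t_*\to0$. Since $w_{ij}^2/r_{1i}$ is bounded, the limit is the expected sum of integrals in (1). Together with the lower bound, this proves (ii).

*Part (iii).* For a control in population $d$, integration by parts and centring give
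$$\int_0^\tau u_d\,dM_{d01}=u_d(\tau)N_{d1}(\tau)+\int_0^\tau J_d(t)\,dt.\tag{S10}$$
Given the exact data, $\zeta_*$ therefore has mean $\zeta_\infty$. For such a control, its conditional variance is at most $(\tau/m)\int J_d^2$. It follows that $\zeta_*$ is orthogonal to all scores and that $E(\xi\zeta_*)=E(\xi\zeta_\infty)$.

Put $M=L/\tau$. We have $u_d=\kappa(1-g_0)b_d$, where $\kappa=\pi/q_1$, $b_1=r_{00}/(r_{00}+r_{10})$ and $b_0=1-b_1$. The backward and forward equations give
$$g_0'=-\lambda(1-g_0)+\lambda_{12}g_0,\qquad b_1'=b_0b_1(\lambda_{12}-\lambda_{02}).$$
Thus $|b_d'|\le Mb_d$, and
$$|u_d\lambda-u_d'|=\kappa|\lambda_{12}g_0b_d-(1-g_0)b_d'|\le\kappa Mb_d.$$
Since $1-g_0\ge e^{-L}$ and $b_d(t)\le e^Lb_d(v)$, we obtain $|u_d\lambda-u_d'|(t)\le Me^{2L}u_d(v)$ for all $v\le t$.

Condition on $X$, $D=d$ and $A=0$. Let $\omega_d=\int u_d^2p_{d0}\lambda$, the variance of (S10). Using $p_{d1}(t)=\int_0^tp_{d0}\lambda$, $p_{d2}\le L$ and $p_{d0}\ge e^{-2L}$, we find
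$$E\int J_d^2\le\int\{(u_d\lambda-u_d')^2p_{d1}+u_d^2\lambda^2p_{d2}\}\,dt\le(M^2\tau e^{4L}+MLe^{2L})\,\omega_d.$$
Hence $E\zeta_*^2\le(1+2L^2e^{4L}/m)E\zeta_\infty^2$. The claim follows from (S8), which holds for general $X$. ∎

### S2.6 Proofs of Theorem 6 and Remark 1

Condition on one training half, on the event that the stated bounds hold. Integration by parts in (S1) gives $\sup_{s\le t}|\hat P_d(s,t)-P_d(s,t)|=O(\epsilon_2)$. Let $\Delta_l=\sum_d\int_{t_{l-1}}^{t_l}|Q_d-\hat Q_d|$. A second use of (S1) gives
$$P_{dl}-\hat P_{dl}=\Theta_{dl}+O(\epsilon_2\Delta_l),\qquad \Theta_{dl}=\int_{t_{l-1}}^{t_l}\hat P_d(t_{l-1},t)(Q_d-\hat Q_d)(t)\hat P_d(t,t_l)\,dt.$$
For the fitted matrices $\hat H$ in $\hat\xi$ or $\hat\zeta_c$, the ratios $\hat H_l(a,b)/\hat y_{dl}(a)$ are bounded. Also $|y_{dl}-\hat y_{dl}|=O(\epsilon_2)$. Therefore
$$E\{\hat U_d(\hat H)\mid X\}=E_d\sum_{l,a,b}\frac{y_{dl}(a)}{\hat y_{dl}(a)}\hat H_l(a,b)(P_{dl}-\hat P_{dl})(a,b)=E_d\sum_l\langle\hat H_l,\Theta_{dl}\rangle+O(\epsilon_1\epsilon_2).$$

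For $\hat\xi$, the leading term is $\hat\pi\int\hat p_1^{\mathsf T}(Q_1-\hat Q_1)\hat g\,dt$. By (S1), it equals $\pi\{g_0(0)-\hat g_0(0)\}+O(\epsilon_1\epsilon_2)$. Thus $D\{\hat g_0(0)-\theta\}+\hat\xi$ has mean $O\{E_X(\epsilon_1\epsilon_2)\}$.

For $\hat\zeta_c$, the fitted step function has mean $\int_0^t\hat\Gamma_d'\nu_d/\hat\nu_d=\hat\Gamma_d(t)+O(\epsilon_2)$. The calculation in (S9) shows that the leading term is
$$\sum_{(i,j)\in\mathcal E_0}\int c_{ij}(\lambda_{dij}-\hat\lambda_{dij})\,dt+O(\epsilon_1\epsilon_2).$$
The integral cancels between the populations.

For $\hat\zeta_*$, apply (S10) to the fitted distribution. The mean given $X$ is
$$\int\Big(\frac{r_{10}}{\hat r_{10}}-\frac{r_{00}}{\hat r_{00}}\Big)\hat c^*(\lambda-\hat\lambda)\,dt=O(\epsilon_1\epsilon_2).$$
In both cases, $\hat\zeta$ has mean $o_P(n^{-1/2})$.

The fitted functions are uniformly bounded. They depend on pointwise values of $\hat\lambda$ and $\hat\nu_d$ only through sums over the interim visits. By Assumption 4, these sums have mean absolute error $O(\epsilon_1+\epsilon_2)$. Hence $\hat g_0(0)$, $\hat\xi$ and $\hat\zeta$ converge to their limits in $L_2$, in probability.

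Chebyshev's inequality on each evaluation half now shows that the sample means of $D\{\hat g_0(0)-\theta\}+\hat\xi$ and $\hat\zeta$ equal those of their limits up to $o_P(n^{-1/2})$. Also $\hat\beta\to\beta=E(\xi\zeta)/E\zeta^2$ and $n^{-1}\sum_iD_i\to\alpha$ in probability. Thus
$$\hat\theta-\theta=\frac1n\sum_{i=1}^n(\varphi_{\rm rct}-\beta\zeta/\alpha)_i+o_P(n^{-1/2}).$$
The summand is an influence function of $\theta$, so $\hat\theta$ is regular by Le Cam's third lemma. ∎

For Remark 1, select one interim visit at random for each subject. Its time is uniform on $(0,\tau)$. Within each covariate stratum, the regression of the state indicator on that time is $p_{dj}$, whose derivative is $s$-Hölder.

Let $h\asymp(\log n/n)^{1/(3+2s)}$. Estimate $p_{dj}$ on a grid of spacing $h$ with bounded kernels of bandwidth $h$ that reproduce linear functions, using one-sided kernels near the endpoints. The bias is $O(h^{1+s})$. By Bernstein's inequality, the largest stochastic error is $O_P(h^{1+s})$. Linear interpolation then gives $\tilde p_{dj}$ with uniform error $O_P(h^{1+s})$ and derivative error $O_P(h^s)$.

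Set $\hat\lambda_{dj}=\tilde p_{dj}'/\tilde p_{d0}$, and use the external estimate for the shared hazard. These estimates are uniformly consistent, so they obey the required bounds with probability tending to one. Integration by parts shows that their cumulative errors are $O_P(h^{1+s})$. Estimating $\pi$ and $q_d$ by frequencies gives $\epsilon_1\epsilon_2=O_P(h^{1+2s})$, which is $o_P(n^{-1/2})$ when $s>1/2$. ∎
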